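# The Failure Probability of Random Linear Network Coding at Fixed Rate Is Additive in the Numbers of Nodes and Sinks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider random linear network coding over a field of size $q$ on a single source acyclic network with $m$ internal nodes and $l$ sinks, at a rate $w$ not exceeding the minimum cut of any sink. The known bounds in terms of $m$ and $l$ on the probability that some sink fails have order $l(m+1)/q$. We prove the bound $(m+1+2l+\frac12w^2(w+1)\,l\ln l)/(q-1)$. In this bound an internal node contributes only once, however many sinks depend on it, and the coefficient of $m$ is optimal. For every fixed rate we remove the logarithm and show that the worst case has order exactly $\min\{1,(m+l)/q\}$. Thus at fixed rate a field of size linear, rather than quadratic, in the number of nodes suffices for any prescribed reliability. When every minimum cut is at least $w+\delta$, with $w,\delta$ fixed and $q\ge m+l$, the worst case has order exactly $(m+l)(m+1)^\delta/q^{\delta+1}$.

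## I. Introduction

Ahlswede *et al.* [1] proved that coding inside a network lets a source multicast at the minimum cut rate. Linear codes suffice [2], and they can be described by determinants [3]. When the topology is known, the algorithm of Jaggi *et al.* [4] constructs such a code over any field whose size $q$ exceeds the number $l$ of sinks.

Random linear network coding, due to Ho *et al.* [5], needs no knowledge of the topology, but it may fail. For $q>l$, they bounded the failure probability by $1-(1-l/q)^\eta$, where $\eta$ counts the channels with random coefficients. Geil *et al.* [6] refined this using leading monomials. Balli *et al.* [7] obtained bounds in terms of the number $m$ of internal nodes.

Guang and Fu [8] proved a series of bounds that use different amounts of topological information. To first order in $1/q$ they give $(l+\sum_t r_t)/q$, where $r_t$ counts the internal nodes on the paths chosen for sink $t$. When only $m$ and $l$ are known, they give $l(m+1)/q$. They also state that $l(m+1)$ is the worst asymptotic constant, the maximum being taken over all networks and all rates.

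These estimates charge a node once for each sink that it serves. On a network with $n$ nodes they can therefore call for a field of size of order $n^2$. We show that at fixed rate order $n$ is enough, and we determine the worst case up to a constant factor. The difficulty is that different sinks can fail at the same node for different reasons, as already happens in the butterfly network. We prove that the total number of such differences is small.

The closest structural results concern the number of coding nodes in a network from which all unnecessary channels have been removed [10], [11]. In particular, Langberg *et al.* [10] bound this number by $w^3l^2$ at rate $w$. Random coding uses every channel, so those results do not apply directly. The triangular rank argument in Lemma 4 is of the kind used for cut sparsifiers in [12], [13], and the sampling argument in Lemma 5 follows Clarkson and Shor [14].

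A network is a finite acyclic directed multigraph $G=(V,E)$. Each channel carries one symbol of a field $\mathcal F$ of size $q$, without errors. The source $s$ has no incoming channels, the sinks $t\in T$ have no outgoing channels, and all other nodes are internal. We write $l=|T|\ge1$ and let $m$ be the number of internal nodes. A receiver that also relays can be treated as an internal node joined to a new sink by parallel channels. Nodes unreachable from $s$ send only zeros and are deleted.

Let $In(v)$ and $Out(v)$ be the incoming and outgoing channels of $v$, and let $C_t$ be the minimum cut capacity between $s$ and $t$. We always assume $1\le w\le C_t$ for all $t$. At rate $w$, the set $In(s)$ consists of $w$ imaginary channels whose global encoding kernels form the standard basis of $\mathcal F^w$. For a real channel $e$,
$$f_e=\sum_{d\in In(tail(e))}k_{d,e}f_d .$$
In random linear network coding, all coefficients $k_{d,e}$ are independent and uniform in $\mathcal F$. Sink $t$ can decode exactly when $F_t=(f_e:e\in In(t))$ has rank $w$.

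**Definition 1.** The failure probability for the network is
$$P_e=\Pr(\mathrm{Rank}(F_t)<w\text{ for some }t\in T).$$

Throughout, we put
$$\epsilon=\frac1{q-1},\qquad \Delta_r=\frac{r^2(r+1)}2,\qquad x^+=\max\{x,0\}.$$

## II. Failure Probability for Networks

For each sink, choose $w$ channel disjoint paths from $s$ to it. Let $R\le m$ be the number of internal nodes in the union of all these paths.

**Theorem 1.** *For every network with $C_t\ge w$ for all $t\in T$, and every finite field,*
$$P_e\le\frac{R+1+2l+\Delta_w\,l\ln l}{q-1}.$$

The proof uses four lemmas. Let $X$ be a matrix of distinct indeterminates. Call a nonzero polynomial *standard* if it equals $\det(C+AXZ)$ for some matrices $C,A,Z$ over $\mathcal F$.

**Lemma 2.** *Substitute a uniformly random matrix over $\mathcal F$ for $X$.*

*(a) If $\det(C+AXZ)$ is standard, then $C+AXZ$ has corank at least $d$ with probability at most $\epsilon^d$.*

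*(b) Two standard polynomials that are not proportional vanish together with probability at most $2\epsilon^2$.*

*Proof.* If the rows of $A$ are dependent, row operations over $\mathcal F$ make one row of $C+AXZ$ constant. That row is nonzero, so column operations turn it into a unit vector. Delete the row and the column of its nonzero entry. This preserves the form of the matrix, its corank at every value of $X$, and its determinant up to a nonzero scalar. Dependent columns of $Z$ are treated symmetrically.

We may therefore assume that $A$ has $c$ independent rows and $Z$ has $c$ independent columns. The case $c=0$ is trivial. Otherwise $C+AXZ$ is a uniform $c\times c$ matrix.

(a) The expected number of linearly independent ordered $d$-tuples in its kernel is at most $q^{cd}q^{-cd}=1$. Corank at least $d$ gives at least $(q-1)^d$ such tuples.

(b) Reduce both polynomials as above, using primes for the second. If both vanish, there are nonzero vectors $x,x'$ with
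$$AXz=-Cx,\qquad A'Xz'=-C'x',\qquad\text{where } z=Zx,\ z'=Z'x'.$$
We take a union bound over the pairs of lines spanned by $x,x'$. When $z,z'$ are independent, the equations have probability $q^{-c-c'}$. These pairs contribute at most $\epsilon^2$.

For the remaining pairs, scale so that $z=z'$. This vector determines $x$ and $x'$. It lies in the intersection $U$ of the column spaces of $Z$ and $Z'$, and $\dim U\le\min\{c,c'\}$. The equations have probability at most $q^{-\kappa}$, where $\kappa\ge\max\{c,c'\}$ is the dimension of the sum of the row spaces of $A$ and $A'$.

If $\dim U<\kappa$, these pairs contribute at most $\epsilon/q$. Otherwise the two row spaces agree and so do the two column spaces, and we may assume $A'=A$ and $Z'=Z$. Then $C\ne C'$, and $x=x'$ lies in the proper subspace $\ker(C-C')$. The contribution is again at most $\epsilon/q\le\epsilon^2$. ∎

We describe the next construction in the generality needed in Section III. Run the code at a rate $h\le\min_tC_t$, choose $h$ channel disjoint paths for each sink, and fix a threshold $1\le r\le h$. Theorem 1 uses only $r=h=w$.

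List the source and the internal nodes on the chosen paths as $v_1,\dots,v_n$ in *reverse* topological order. Thus $v_n=s$, and there is no path from $v_j$ to $v_i$ when $i>j$. Fix the coefficients at all other nodes arbitrarily. Let $K_j$ be the $In(v_j)\times Out(v_j)$ matrix of coefficients at $v_j$. At step $j$ we reveal $K_j$, and unrevealed coefficients are regarded as indeterminates.

Let $\rho_t(j)$ be the rank of $F_t$ after step $j$, over the field of rational functions. It is nonincreasing in $j$. Routing along the paths chosen for $t$ is a specialization of $K_1,\dots,K_n$, so $\rho_t(0)=h$.

Let $L$ and $B_t$ be matrices of new indeterminates, of sizes $r\times h$ and $|In(t)|\times r$. Put $M_t=LF_tB_t$, and let $D_{t,j}$ be the polynomial $\det M_t$ after step $j$. Then $D_{t,j}\ne0$ exactly when $\rho_t(j)\ge r$.

Suppose $D_{t,j-1}\ne0$, and expand
$$D_{t,j-1}=\sum_\mu \mu\,p_\mu(K_j),$$
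where $\mu$ runs over monomials in the indeterminates outside $K_j$. Call $t$ *critical at $v_j$* if all nonzero $p_\mu$ are scalar multiples of one nonconstant polynomial. We denote that polynomial by $p_{t,j}$.

**Lemma 3.** *Condition on $K_1,\dots,K_{j-1}$.*

*(a) If $t$ is critical at $v_j$, then $D_{t,j}=0$ exactly when $p_{t,j}(K_j)=0$. This has probability at most $\epsilon$.*

*(b) If $D_{t,j-1}\neq0$ and $t$ is not critical at $v_j$, then $D_{t,j}=0$ with probability at most $2\epsilon^2$.*

*(c) The probability that $\rho_t(j)\le\rho_t(j-1)-d$ is at most $\epsilon^d$.*

*Proof.* Let $K=(k_{d,e})$ be indexed by all real and imaginary channels, with zeros at nonadjacent pairs. It is nilpotent, and $F_t$ is the $In(s)\times In(t)$ block of $\Pi=(I-K)^{-1}$. As in [5], consider the Edmonds matrix
$$\mathcal M=\begin{pmatrix}I-K&\bar B_t\\ \bar L&0\end{pmatrix},$$
where the bars denote padding with zeros. Its Schur complement is $-M_t$. Hence it has determinant $\pm\det M_t$ and the same corank as $M_t$.

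Each indeterminate occurs in just one entry of $\mathcal M$. So a nonzero $p_\mu$ equals $\pm\det\mathcal M_\mu$, where $\mathcal M_\mu$ is obtained by deleting the rows and columns of the variables of $\mu$ and setting the remaining indeterminates outside $K_j$ to zero. This matrix has the form $C+AK_jZ$, so $p_\mu$ is standard.

Part (a) now follows from Lemma 2(a). In case (b), either some $p_\mu$ is a nonzero constant, so that $D_{t,j}\neq0$, or two nonzero $p_\mu$ are not proportional, and Lemma 2(b) applies.

For (c), we may assume $\rho_t(j-1)\ge1$. Use the threshold $r=\rho_t(j-1)$ and choose $\mu$ with $p_\mu\ne0$. If the rank drops by at least $d$, then $\mathcal M$ has corank at least $d$ after step $j$. Each minor of $\mathcal M_\mu$ is, up to sign, the coefficient of $\mu$ in the minor of $\mathcal M$ that omits the same rows and columns. Hence $\mathcal M_\mu$ also has corank at least $d$. Apply Lemma 2(a). ∎

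Call step $j$ *live* if $D_{t,j-1}\ne0$ for all $t\in T$. The live steps form an initial segment. For a live step $j$ and $S\subseteq T$, let $\nu_j(S)$ be the number of distinct polynomials $p_{t,j}$, up to scalars, among the sinks $t\in S$ critical at $v_j$. For other steps put $\nu_j(S)=0$.

As an example, take the butterfly network with $r=h=2$, and suppose all steps are live. Both sinks are critical at all five nodes $v_j$. They share a polynomial at the source and have different polynomials at each of the four internal nodes. So $\sum_j\nu_j(T)=9$, in agreement with the asymptotic value $P_e\sim9/q$ found in [9].

**Lemma 4.** *For every outcome and every nonempty $S\subseteq T$, at most $\Delta_r(|S|-1)$ steps satisfy $\nu_j(S)\ge2$.*

*Proof.* Let $j_0$ be the last live step. Give $K_1,\dots,K_{j_0-1}$ their actual values and leave the other $K_j$ indeterminate. Work over the field $\mathbb K$ of rational functions in all remaining indeterminates. This field is infinite, and every $M_t$ is invertible over it. Put
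$$\Phi_j=L\,\Pi[In(s),In(v_j)],\qquad \Psi_{t,j}=\Pi[Out(v_j),In(t)]\,B_tM_t^{-1},\qquad N_{t,j}=\Psi_{t,j}\Phi_j .$$

A path visits $v_j$ at most once. Hence replacing $K_j$ by $K_j+H$ changes $M_t$ to $(I+\Phi_jH\Psi_{t,j})M_t$. If $t$ is critical at a live step $j$, it follows that
$$\frac{p_{t,j}(K_j+H)}{p_{t,j}(K_j)}=\det(I+HN_{t,j})$$
identically in $H$. Consequently $N_{t,j}\ne0$. Moreover, critical sinks whose polynomials are not proportional have different matrices $N_{t,j}$.

Let $\mathcal C=\{j:\nu_j(S)\ge2\}$. For $j\in\mathcal C$, choose $t_j,t_j'\in S$ that are critical at $v_j$ and whose polynomials are not proportional. Since $\mathbb K$ is infinite, there are a column vector $\alpha_j$ and a row vector $\beta_j$ with $\beta_jN\alpha_j\ne0$ for each of the three matrices
$$N=N_{t_j,j},\qquad N=N_{t_j',j},\qquad N=N_{t_j,j}-N_{t_j',j}.$$
For $i,j\in\mathcal C$ and $t\in S$, define
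$$u_j=\Phi_j\alpha_j,\qquad g_{t,j}=\beta_j\Psi_{t,j},\qquad \pi_{ij}=\beta_i\,\Pi[Out(v_i),In(v_j)]\,\alpha_j .$$
Here $u_j$ is a column vector and $g_{t,j}$ is a row vector, both of length $r$. Neither $u_j$ nor the scalar $\pi_{ij}$ depends on $t$.

Let $i>j$. Replace $K_i$ by $K_i+x\alpha_i\beta_i$ and $K_j$ by $K_j+y\alpha_j\beta_j$. A path through both nodes visits $v_i$ first, so $M_t$ is multiplied on the left by
$$I+x\,u_ig_{t,i}+y\,u_jg_{t,j}+xy\,\pi_{ij}u_ig_{t,j}
=I+(u_i\ \ u_j)\begin{pmatrix}x&xy\pi_{ij}\\0&y\end{pmatrix}\begin{pmatrix}g_{t,i}\\g_{t,j}\end{pmatrix}.$$
By the identity $\det(I+XY)=\det(I+YX)$, the determinant of this factor is
$$(1+x\,g_{t,i}u_i)(1+y\,g_{t,j}u_j)+xy\,(g_{t,j}u_i)(\pi_{ij}-g_{t,i}u_j).\tag{1}$$

If $t$ is critical at $v_j$, then $D_{t,j-1}$ is $p_{t,j}(K_j)$ times a polynomial free of $K_j$. So (1) is a function of $x$ times a function of $y$. As it equals $1$ at the origin, it is the product of its restrictions to $y=0$ and to $x=0$. Therefore
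$$(g_{t,j}u_i)(g_{t,i}u_j-\pi_{ij})=0\qquad\text{for } i>j,\ t\in\{t_j,t_j'\}.\tag{2}$$

Now consider the $\mathcal C\times\mathcal C$ matrix
$$Q_{ij}=(g_{t_j,j}u_i)\,(g_{t_j',j}u_i)\,\big((g_{t_j,i}-g_{t_j',i})u_j\big).$$
Its diagonal entries are nonzero by the choice of $\alpha_j,\beta_j$. If $i>j$ and the first two factors are nonzero, then (2) makes the third factor $\pi_{ij}-\pi_{ij}=0$. Thus $Q$ is triangular and has rank $|\mathcal C|$.

On the other hand, fix $t_0\in S$. Let $z_i$ be the vector of all products of a quadratic monomial in the coordinates of $u_i$ with a coordinate of $g_{t,i}-g_{t_0,i}$, where $t\in S\setminus\{t_0\}$. Its length is
$$\binom{r+1}2r(|S|-1)=\Delta_r(|S|-1).$$
The entry $Q_{ij}$ is a linear function of $z_i$ whose coefficients depend only on $j$. So the rank of $Q$ is at most this length. ∎

**Lemma 5.** *For every outcome and every $S\subseteq T$,*
$$\sum_{j=1}^n(\nu_j(S)-1)^+\le\Delta_r|S|\ln l .$$

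*Proof.* Fix the outcome and assume $|S|\ge2$, the other cases being trivial. Keep each member of $S$ independently with probability $\theta$. At each step, designate one sink for each of its $\nu_j(S)$ polynomials. If two designated sinks are kept, that step is counted by Lemma 4 for the sample. Taking expectations gives
$$\sum_j\Pr(\mathrm{Bin}(\nu_j(S),\theta)\ge2)\le\Delta_r\sum_{k=2}^{|S|}\Pr(\mathrm{Bin}(|S|,\theta)\ge k).\tag{3}$$

Let $U_{(k)}$ be the $k$th smallest of $\nu$ independent uniform points of $[0,1]$. It has the beta distribution with parameters $k$ and $\nu-k+1$. For $2\le k\le\nu$,
$$\int_0^1\Pr(\mathrm{Bin}(\nu,\theta)\ge k)\frac{d\theta}{\theta^2}=\mathbb E\Big[\frac1{U_{(k)}}\Big]-1=\frac{\nu}{k-1}-1 .$$
Integrating (3) against $\theta^{-2}d\theta$ therefore yields
$$\sum_j(\nu_j(S)-1)^+\le\Delta_r|S|\sum_{k=2}^{|S|}\frac1k\le\Delta_r|S|\ln l .\qquad∎$$

*Proof of Theorem 1.* Take $r=h=w$, so that $n=R+1$. If decoding fails, some $D_{t,j}$ becomes zero at a live step $j$. By Lemma 3, given the earlier steps, this has probability at most $\epsilon\nu_j(T)+2l\epsilon^2$ at step $j$. Lemma 5 then gives
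$$P_e\le\epsilon\,\mathbb E\sum_j\nu_j(T)+2nl\epsilon^2\le\epsilon(n+\Delta_wl\ln l)+2nl\epsilon^2 .$$
If $n\epsilon\le1$, the last term is at most $2l\epsilon$ and the theorem follows. Otherwise the stated bound exceeds $1$. ∎

**Remark 6.** The proof allows arbitrary fixed coefficients at all nodes off the chosen paths. For a single sink, the plait network of [8], a chain of $R$ internal nodes with $w$ parallel channels on each hop, has $P_e\sim(R+1)/q$ as $q\to\infty$. So when $R$ is much larger than $w^3l\ln(2l)$, the bound for all $l$ sinks together is asymptotically the worst case for one sink.

## III. Failure Probability for Networks with Redundancy

Suppose now that $C_t\ge h=w+\delta$ for every sink, where $\delta\ge0$. The bounds of Balli *et al.* [7] give a failure probability of at most $\binom{m+\delta+1}{\delta+1}\epsilon^{\delta+1}$ at one sink. A union bound multiplies this by $l$. We show that the factor $l$ is needed only on a term of lower order in the number of nodes.

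**Theorem 7.** *Suppose $C_t\ge h=w+\delta$ for all $t\in T$. Choose $h$ channel disjoint paths for each sink, and let $R$ be the number of internal nodes in their union. If $q\ge R+2$, then*
$$P_e\le\frac{\binom{R+\delta+1}{\delta+1}+(\delta+1)(\Delta_h\ln l+\delta+3)\,l\binom{R+\delta}{\delta}}{(q-1)^{\delta+1}} .$$

We first compare the code with a random code of rate $h$. For the latter, define the *loss* at $t$ by $\lambda_t=h-\mathrm{Rank}(F_t)$. In the process of Section II put $\lambda_t(j)=h-\rho_t(j)$, so that $\lambda_t(n)=\lambda_t$ with $n=R+1$.

Let $b_k(j)=\binom{j+k-1}{k}$, with $b_0\equiv1$. This counts the ways of writing $k$ as an ordered sum of $j$ nonnegative integers. It is nondecreasing in $j$, and also in $k$ when $j\ge1$, and $\sum_{i=1}^jb_k(i)=b_{k+1}(j)$. A union bound over the ways of distributing $k$ units of loss among the steps, together with Lemma 3(c), gives a single sink estimate of the type in [7]:
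$$\Pr(\lambda_t(j)\ge k)\le b_k(j)\epsilon^k.\tag{4}$$

**Lemma 8.** *If $C_t\ge w+\delta$ for all $t$, then for every $q$ the failure probability at rate $w$ satisfies*
$$P_e\le\Pr(\lambda_t\ge\delta+1\text{ for some }t)+\delta\,l\,b_\delta(n)\epsilon^{\delta+1}.$$

*Proof.* Deleting the last $\delta$ coordinates of all kernels turns the rate $h$ random code into a rate $w$ random code. The latter fails at $t$ exactly when the left kernel of the rate $h$ matrix $F_t$ meets $\mathcal F^w\times\{0\}$ nontrivially.

The source's coefficient matrix is uniform, so the distribution of this left kernel is invariant under $GL_h(\mathcal F)$. Given $\lambda_t=k$ with $1\le k\le\delta$, the probability of a nontrivial intersection is therefore at most
$$\frac{q^k-1}{q-1}\cdot\frac{q^w-1}{q^h-1}\le\epsilon q^{k-\delta}\le\epsilon^{\delta+1-k}.$$
Multiply by (4) with $j=n$, and sum over $t$ and $k$. ∎

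*Proof of Theorem 7.* Let $P_k(j)$ be the probability that $\lambda_t(j)\ge k$ for some $t$, so that $P_0(j)=1$. Fix $1\le k\le\delta+1$ and $1\le j\le n$, and use the threshold $r=h-k+1$.

If the event defining $P_k(j)$ occurs, then at some live step $i\le j$ the loss of some sink $t$ passes from $k-d$ to at least $k$, where $1\le d\le k$. There are three cases.

*Case 1: $d\ge2$.* By (4) and Lemma 3(c), the total probability is at most
$$l\sum_{d=2}^k\sum_{i=1}^jb_{k-d}(i)\epsilon^k\le(k-1)\,l\,b_{k-1}(j)\epsilon^k .$$

*Case 2: $d=1$ and $t$ is not critical at $v_i$.* By (4) and Lemma 3(b), the total probability is at most $2lj\,b_{k-1}(j)\epsilon^{k+1}$. Since $j\epsilon\le1$, this is at most $2l\,b_{k-1}(j)\epsilon^k$.

*Case 3: $d=1$ and $t$ is critical at $v_i$.* Put $S_i=\{t:\lambda_t(i)\ge k-1\}$. By Lemma 3(a), the total probability is at most $\epsilon\,\mathbb E\sum_{i\le j}\nu_i(S_{i-1})$. The sets $S_i$ increase with $i$, so
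$$\nu_i(S_{i-1})\le\mathbf 1[S_i\ne\emptyset]+(\nu_i(S_j)-1)^+ .$$
Lemma 5 holds for every outcome and every set, so it applies to the random set $S_j$. By (4), $\mathbb E|S_j|\le l\,b_{k-1}(j)\epsilon^{k-1}$. Hence this case contributes at most
$$\epsilon\sum_{i=1}^jP_{k-1}(i)+\Delta_h\,l\ln l\cdot b_{k-1}(j)\epsilon^k .$$

With $\Lambda=l(\Delta_h\ln l+\delta+2)$, the three cases give
$$P_k(j)\le\epsilon\sum_{i=1}^jP_{k-1}(i)+\Lambda b_{k-1}(j)\epsilon^k .$$
Induction on $k$ yields
$$P_k(j)\le\epsilon^k\big(b_k(j)+k\Lambda b_{k-1}(j)\big).$$
Take $k=\delta+1$ and $j=n$, and apply Lemma 8. ∎

## IV. Failure Probability at a Fixed Rate

A different argument removes the factor $\ln l$, at the cost of a larger dependence on the rate. Put
$$c_r=\prod_{i=1}^r(i^2+i+1)-1<((r+1)!)^2 .$$

**Theorem 9.** *If $C_t\ge w$ for all $t\in T$, then for every finite field*
$$P_e\le\frac{c_w(m+l)}q .$$
*If $C_t\ge w+\delta$ for all $t\in T$, then for every finite field*
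$$P_e\le c(w,\delta)\,\frac{(m+l)(m+1)^\delta}{q^{\delta+1}},$$
*where $c(w,\delta)$ depends only on $w$ and $\delta$.*

This time we reveal the code in the forward direction, one channel at a time. The construction applies at any rate. Order the channels $e_1,\dots,e_{|E|}$ so that the incoming channels of each node precede its outgoing channels. The coefficients $k_{d,e_\tau}$ are revealed at time $\tau$. Imaginary channels count as revealed at time $0$.

Given a set $A$ of channels, repeatedly replace a channel not yet revealed at time $\tau$ by all incoming channels of its tail. Call the resulting set of revealed channels $\partial_\tau A$, and put
$$W(A,\tau)=\langle f_d:d\in\partial_\tau A\rangle,\qquad W(v,\tau)=W(In(v),\tau).$$
Then $W(A,\tau)=\sum_{e\in A}W(\{e\},\tau)$. For an unrevealed channel $e$ we have $W(\{e\},\tau)=W(tail(e),\tau)$.

If $e_\tau\notin\partial_\tau A$, then $W(A,\tau)=W(A,\tau-1)$. Otherwise, with $A'=\partial_\tau A\setminus\{e_\tau\}$ and $v=tail(e_\tau)$,
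$$\begin{aligned}W(A,\tau-1)&=W(A',\tau-1)+W(v,\tau-1),\\ W(A,\tau)&=W(A',\tau-1)+\langle f_{e_\tau}\rangle .\end{aligned}\tag{5}$$
Given the past, $f_{e_\tau}$ is uniform in $W(v,\tau-1)$. In particular, the spaces $W(A,\tau)$ decrease with time.

Fix a time $\tau_0$ and condition on the coefficients revealed up to then. For $\tau_0\le\tau\le|E|$, let $\gamma(A,\tau)$ be the rank of $(f_d:d\in\partial_\tau A)$ when all coefficients after time $\tau_0$ are indeterminates. Write $\gamma(v,\tau)=\gamma(In(v),\tau)$. These numbers are deterministic and nonincreasing in $\tau$. We have $\dim W(A,\tau)\le\gamma(A,\tau)$, with equality at $\tau=\tau_0$.

A *test of order $r$* is a pair $(A,\tau)$ with $\gamma(A,\tau)\ge r$. It *fails* if $\dim W(A,\tau)<r$. The *node test of order $r$* at an internal node $v$ is the test $(In(v),\tau)$ of order $r$ with the largest possible $\tau$, if there is one.

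**Lemma 10.** *Take at most $x$ tests of order $r$. The conditional probability that one of them, or some node test of order at most $r$, fails is at most $c_r(x+m)/q$.*

*Proof.* We use induction on $r$. Tests of order $0$ never fail.

For $r\ge1$, list the given tests and the node tests of order $r$. In each listed test $(A,\tau)$, shrink $A$ to at most $r$ channels while keeping $\gamma(A,\tau)\ge r$. This is possible because a sum of subspaces of dimension at least $r$ has at most $r$ summands that already reach dimension $r$. If the original test fails, so does the shrunken one.

For a listed test $(A,\tau)$, call a time $\sigma$ with $\tau_0<\sigma\le\tau$ *marked* if $e_\sigma\in A$, or if
$$\min\{r,\gamma(tail(e),\sigma)\}<\min\{r,\gamma(tail(e),\sigma-1)\}$$
for some real channel $e\in A$. Each test has at most $r+r^2$ marked times.

For each marked $\sigma$ with $e_\sigma\in\partial_\sigma A$, put $A'=\partial_\sigma A\setminus\{e_\sigma\}$. Since $\gamma(A',\sigma-1)\ge\gamma(A,\sigma)-1\ge r-1$, the pair $(A',\sigma-1)$ is a test of order $r-1$. We call it an *auxiliary test*. The corresponding *accident* is the event
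$$\dim W(A,\sigma-1)\ge r,\qquad \dim W(A',\sigma-1)\ge r-1,\qquad \dim W(A,\sigma)<r .$$
By (5), an accident requires $f_{e_\sigma}$ to fall in a proper subspace, determined by the past, of the space from which it is drawn. So it has probability at most $1/q$. There are at most $x'=(r^2+r)(x+m)$ auxiliary tests and at most $x'$ accidents.

Suppose that no accident occurs, no auxiliary test fails, and no node test of order less than $r$ fails. We claim that no listed test fails. First, the node tests and the monotonicity of $W$ give
$$\dim W(v,\sigma)=\gamma(v,\sigma)\quad\text{whenever $v$ is internal and }\gamma(v,\sigma)<r.\tag{6}$$

If the claim is false, let $\sigma\ge\tau_0$ be the earliest time at which some listed test $(A,\tau)$ has $\sigma\le\tau$ and $\dim W(A,\sigma)<r$. Call the listed tests with this property at time $\sigma$ *bad*. Then $\sigma>\tau_0$, and every bad test has $\dim W(A,\sigma-1)\ge r$.

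Take a bad test $(A,\tau)$. Its space changes at time $\sigma$, so $e_\sigma\in\partial_\sigma A$. The time $\sigma$ is not marked for it, since otherwise an accident would have occurred. Some $e\in A$ has $W(\{e\},\sigma)\ne W(\{e\},\sigma-1)$. As $e\ne e_\sigma$, this channel is still unrevealed. Hence $W(v,\cdot)$ changes at time $\sigma$ for $v=tail(e)$, and in particular $v\neq s$.

If $\gamma(v,\sigma)<r$, then $\gamma(v,\sigma-1)=\gamma(v,\sigma)$ because $\sigma$ is not marked. By (6), the nested spaces $W(v,\sigma)$ and $W(v,\sigma-1)$ would then coincide. Hence $\gamma(v,\sigma)\ge r$, so the node test of order $r$ at $v$ exists and its time is at least $\sigma$. Since $W(v,\sigma)\subseteq W(A,\sigma)$, that test is bad too.

Its channels enter $v$. Repeating the argument therefore produces bad node tests at strictly earlier nodes without end. This contradicts acyclicity and proves the claim.

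By induction, the probability in the lemma is at most
$$\frac{c_{r-1}(x'+m)+x'}q\le\frac{\big(c_{r-1}(r^2+r+1)+r^2+r\big)(x+m)}q=\frac{c_r(x+m)}q .\qquad∎$$

*Proof of Theorem 9.* For the first bound, apply Lemma 10 with $\tau_0=0$ to the $l$ tests $(In(t),|E|)$ of order $w$.

For the second, run the code at rate $h=w+\delta$. Let $\rho'_t(\tau)$ be the rank of $F_t$ when the coefficients after time $\tau$ are indeterminates. It starts at $h$, never increases, and ends at $h-\lambda_t$. It drops by at most one at each time, because changing the coefficients of one channel changes $F_t$ by a matrix of rank at most one.

Split $T$ into at most $(m+l)/(m+1)$ groups of at most $m+1$ sinks each. Fix a group, and call $\tau$ a *drop time* if $\rho'_t$ drops at $\tau$ for some $t$ in the group. Given any history up to a time $\tau_0$, a later drop implies that one of the tests $(In(t),|E|)$, of order $\rho'_t(\tau_0)$, fails. Applying Lemma 10 to each order separately bounds the conditional probability of a later drop by
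$$\theta=\frac{2hc_h(m+1)}q .$$

Conditioning at successive drop times shows that the group has at least $\delta+1$ drop times with probability at most $\theta^{\delta+1}$. Summing over the groups,
$$\Pr(\lambda_t\ge\delta+1\text{ for some }t)\le(2hc_h)^{\delta+1}\frac{(m+l)(m+1)^\delta}{q^{\delta+1}} .$$
Finally apply Lemma 8, using $b_\delta(n)\le(m+1)^\delta$ and $\epsilon\le2/q$. This gives the theorem with $c(w,\delta)=(2hc_h)^{\delta+1}+\delta2^{\delta+1}$. ∎

## V. Lower Bounds on the Failure Probabilities

Let $P^*_{w,\delta}(m,l,q)$ be the supremum of $P_e$ at rate $w$ over all networks with at most $m$ internal nodes, $l$ sinks, and $C_t\ge w+\delta$ for every sink.

**Theorem 11.** *Fix $w\ge1$ and $\delta\ge0$. For all $m\ge0$, $l\ge1$ and prime powers $q$,*
$$P^*_{w,0}(m,l,q)=\Theta\Big(\min\Big\{1,\frac{m+l}q\Big\}\Big).$$
*If moreover $q\ge m+l$, then*
$$P^*_{w,\delta}(m,l,q)=\Theta\Big(\frac{(m+l)(m+1)^\delta}{q^{\delta+1}}\Big).$$
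*The implied constants depend only on $w$ and $\delta$.*

*Proof.* The upper bounds are Theorem 9. For the lower bounds we use $1-(1-y)^x\ge\frac12\min\{1,xy\}$.

For $\delta=0$, take the union of plait networks from [8]. One sink is reached through a chain of $m$ internal nodes and the others directly, with $w$ parallel channels on every hop. Decoding requires $m+l$ independent uniform $w\times w$ matrices to be invertible. Hence $P_e\ge1-(1-1/q)^{m+l}$.

Now let $\delta\ge1$ and $q\ge m+l$. If $m<2\delta+2$, join $s$ to each sink by $w+\delta$ channels. The sinks fail independently, each with probability at least $q^{-\delta-1}$. So $P_e\ge l/(2q^{\delta+1})$, which suffices because $m$ is bounded.

Otherwise put $b=\lfloor m/(\delta+1)\rfloor\ge2$. Take $\delta+1$ paths that start at $s$, are otherwise disjoint, and contain $b$ internal nodes each. Join the last node of each path to every sink by one channel, and give every sink $w-1$ direct channels from $s$. Then $C_t=w+\delta$.

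Each of the first $b-1$ nodes of a path has a single coefficient. Suppose that each of the first $\delta$ paths has a zero among these coefficients. Suppose also that the last path has a zero among these or among the $l$ coefficients of its last node. Then some sink has rank at most $w-1$. By independence,
$$P_e\ge\frac{(b-1)^\delta(b-1+l)}{(2q)^{\delta+1}} .$$
Since $b-1\ge(b+1)/3\ge(m+1)/(3\delta+3)$, the result follows. ∎

The rate cannot be removed from Theorem 1. The following family contains the butterfly network. Related networks with order $w^2$ coding nodes appear in the study of encoding complexity [10], [11].

**Theorem 12.** *If $l$ is even and $m\ge w^2l/2$, there is a network with $m$ internal nodes, $l$ sinks and all $C_t=w$ such that, for every $q$,*
$$P_e\ge1-(1-1/q)^{m+w^2l/2}.$$

*Proof.* We first build a network with two sinks $t,t'$. Its $w^2$ internal nodes are $y_{ij}$ for $1\le i\le j\le w$ and $x_{ij}$ for $1\le i<j\le w$. Its channels are
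$$s\to y_{ii},\qquad y_{i,j-1}\to x_{ij},\qquad y_{i+1,j}\to x_{ij},\qquad x_{ij}\to y_{ij},\qquad y_{1j}\to t,\qquad y_{iw}\to t'.$$
Each internal node has exactly two coefficients.

Let $Y_i$ be the symbol entering $y_{ii}$. The symbol entering $y_{ij}$ is a combination of $Y_i,\dots,Y_j$. Hence the transfer matrix from $(Y_1,\dots,Y_w)$ to $t$ is triangular. Its $j$th diagonal entry is the product of the coefficients along
$$y_{jj}\to x_{j-1,j}\to y_{j-1,j}\to\cdots\to y_{1j}\to t .$$
These $w$ disjoint paths use one coefficient at every internal node, and the symmetric paths to $t'$ use the other. Thus $C_t=C_{t'}=w$, and both sinks decode only if all $2w^2$ coefficients are nonzero.

Take $l/2$ copies with a common source. Use the remaining $m-w^2l/2$ nodes to subdivide one channel entering a sink. Decoding at all sinks now requires $m+w^2l/2$ independent coefficients to be nonzero. ∎

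**Remark 13.** Let $\Omega_w(m,l)$ be the supremum of $\limsup_{q\to\infty}qP_e$ over networks with at most $m$ internal nodes and $l$ sinks, at a prescribed feasible rate $w$. Theorem 9 and the plait networks give
$$m+l\le\Omega_w(m,l)\le c_w(m+l).$$
For even $l$ and $m\ge w^2l/2$, Theorems 1 and 12 give
$$m+\tfrac12w^2l\le\Omega_w(m,l)\le m+1+2l+\tfrac12w^2(w+1)\,l\ln l .$$
So the coefficient of $m$ is exact, and in this range the remaining term is determined within a factor $O(w\ln l)$. The exact dependence on $w$ is not settled here, and the product bound of [8] remains the better one when $w^3\ln l$ is much larger than $m$. As $m$ and $l$ both grow, however, the product $l(m+1)$ can be approached within a constant factor only if the rate grows as well.
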